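\documentclass[leqno,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}

\title{Lower bounds for inverting the binomial and negative binomial distribution functions without iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The asymptotic inversion method of Gil, Segura and Temme computes a normal quantile and then solves an entropy equation, by iteration or by a power series. We study how far the iteration can be avoided when the success probability is fixed. Consider real formulas of bounded length in the normal quantile, built from arithmetic, comparisons, powers, $\exp$, $\log$, $\erfc$ and Lambert's $W$, with constants that may depend on $n$. We prove that no such formula gives the binomial quantile with error $o(n)$ uniformly in the level $\alpha$. A bounded error for $e^{-\Lambda_n}\le\alpha\le1-e^{-\Lambda_n}$, where $\Lambda_n\ge1$, is attainable if and only if $\limsup\log\Lambda_n/\log n<1$. The same holds for the negative binomial distribution with integer parameter $r$ in place of $n$. For the binomial distribution and a fixed tolerance of at least $2$, over the range in which the entropy equation is solvable, the least degree of a polynomial formula is of order $\sqrt n/\log n$, and that of a rational formula is asymptotic to $(\log n)^2/(2\pi^2)$. We also find the radii of convergence of the two inversion series used in the method.
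\end{abstract}

Keywords: binomial distribution; negative binomial distribution; asymptotic inversion; lower bounds; Pfaffian functions; rational approximation.

AMS classification: 33B20, 41A60, 41A20, 12H05.

\section{Introduction}\label{sec:int}

Quantiles of the binomial and negative binomial distributions supply the critical values of exact tests, and they turn uniform random numbers into samples from these distributions. With $q=1-p$, the two distribution functions are
\begin{equation}
P(n,p,x)=\sum_{k=0}^x\binom nk p^kq^{n-k},\qquad
P^{NB}(r,p,x)=\sum_{k=0}^x\binom{k+r-1}{r-1}p^rq^k .
\end{equation}
We write the level as $\alpha=\Phi(z)=\frac12\erfc(-z/\sqrt2)$. The quantiles $x_n(z)$ and $x_r^{NB}(z)$ are the least integers $x\ge0$ at which these functions are at least $\alpha$. Throughout, $n$ and $r$ are positive integers, $p\in(0,1)$ is fixed, and constants may depend on $p$.

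In the method of Gil, Segura and Temme \cite{GST} one first obtains $z$ from the inverse error function. One then solves
\begin{equation}\label{eq:ent}
\xi\log\frac\xi p+(1-\xi)\log\frac{1-\xi}{q}=\tfrac12\eta^2,\qquad \sign(\eta)=\sign(p-\xi),
\end{equation}
for $\xi$ with $\eta=-z/\sqrt{n+1}$, corrects $\eta$ by an elementary term, and solves \eqref{eq:ent} once more. The remaining steps are explicit. For \eqref{eq:ent} the authors propose a numerical iteration or, when $\eta$ is small, a power series. They treat the negative binomial case in the same way.

The same equation appears in the inequalities of Alfers and Dinges \cite{AD} and Zubkov and Serov \cite{ZS}, and Giles and Beentjes \cite{GB} have built approximations on the method of \cite{GST}. Explicit substitutes for it include the Cornish--Fisher polynomials and the quantile bounds of Short \cite{Short}. For the Poisson distribution the corresponding equation is solved by Lambert's $W$, which gives a short formula with error at most $1$ at every level (Remark~\ref{rem:poisson}). A natural improvement of \cite{GST} would be a formula of this kind for the two distributions above.

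In this paper we show that there is none, in a sense made precise in \S\ref{sec:closed}, and we determine the cost of the usual substitutes.
\begin{enumerate}
\item A closed formula in $z$ of bounded complexity has an error of order at least $n$ at some level, however its constants are chosen for each $n$ (Theorem~\ref{thm:closed}). It can keep a bounded error down to $\alpha=\exp(-n^{1-\delta})$ for any fixed $\delta>0$, but not down to $\exp(-n^{1-o(1)})$ (Corollary~\ref{cor:range}). The negative binomial case is the same (Theorem~\ref{thm:nbclosed}).
\item To give $x_n(z)$ within a fixed tolerance $T\ge2$ over the whole range, a polynomial in $z$ needs degree of order $\sqrt n/\log n$, and a rational function needs degree $(1+o(1))(\log n)^2/(2\pi^2)$. These degrees also suffice (Theorem~\ref{thm:degree}).
\item The binomial series of \cite{GST} has radius of convergence $\sqrt{-2\log\max(p,q)}$. The negative binomial series has radius $\min(\sqrt{-2\log p},\,2\sqrt\pi)$ (Corollary~\ref{cor:radius} and Theorem~\ref{thm:nbradius}).
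\end{enumerate}

We know of no earlier lower bounds for this inversion problem. Proofs that an equation has no \emph{exact} solution in closed form are classical; see Rosenlicht \cite{Ros}. Freitag \cite{Fr} showed that certain functions are not Pfaffian by descending a tower of first-order differential field extensions; see also \cite{FJN}. We use this descent, together with a residue argument of the kind used by Rosenlicht and Ax \cite{Ax}. Such results do not exclude arbitrarily good approximations, because the constants of a formula may degenerate as $n\to\infty$. Yarotsky \cite{Ya2} describes the limits of some special families of formulas. Here we show that the tower survives the passage to the limit.

The second result and the first of the two radii rest on an integral representation of the solution of \eqref{eq:ent}. For Lambert's $W$, representations of this type are given in \cite{KJCB}. Once the representation is available, we can use known techniques of approximation theory, which are credited in \S\ref{sec:degree}.

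Sections \ref{sec:bin}--\ref{sec:degree} deal with the binomial distribution and \S\ref{sec:nb} with the negative binomial distribution. Examples follow in \S\ref{sec:ex}, and an algebraic lemma is proved in the Appendix.

\section{Results for the binomial distribution function}\label{sec:bin}

For $0\le\mu\le1$ put
\begin{equation}\label{eq:D}
D(\mu)=\mu\log\frac\mu p+(1-\mu)\log\frac{1-\mu}q,\qquad
S(\mu)=\sign(\mu-p)\sqrt{2D(\mu)},
\end{equation}
and let
\begin{equation}
A=\sqrt{-2\log q},\qquad B=\sqrt{-2\log p}.
\end{equation}
The function $S$ increases from $-A$ to $B$, and on $(0,1)$ it is analytic with $S'>0$. We denote its inverse by $X:[-A,B]\to[0,1]$. The solution of \eqref{eq:ent} is $\xi=X(-\eta)$.

The theorem of Zubkov and Serov \cite{ZS} gives
\begin{equation}\label{eq:ZS}
\Phi\bigl(\sqrt n\,S(k/n)\bigr)\le P(n,p,k)\le\Phi\bigl(\sqrt n\,S((k+1)/n)\bigr),\qquad 0\le k\le n-1 .
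\end{equation}
In \cite{ZS} the lower bound for $k=0$ is $q^n$ and the upper bound for $k=n-1$ is $1-p^n$. These imply the bounds displayed, since $\Phi(-t)\le e^{-t^2/2}$ for $t\ge0$.

\begin{lemma}\label{lem:ZS}
For $-A\sqrt n\le z\le B\sqrt n$ we have $|x_n(z)-nX(z/\sqrt n)|\le1$.
\end{lemma}

\begin{proof}
Let $k=x_n(z)$. If $k<n$, then $\Phi(z)\le P(n,p,k)$ and \eqref{eq:ZS} give $nX(z/\sqrt n)\le k+1$. If $k>0$, then $\Phi(z)>P(n,p,k-1)$ gives $nX(z/\sqrt n)>k-1$. In the excluded cases these inequalities are trivial.
\end{proof}

Outside this interval $x_n(z)$ equals $0$ or $n$.

\subsection{An integral representation}

\begin{theorem}\label{thm:rep}
Let $\Gamma=\R\setminus[-A,B]$. The function $X$ continues analytically to $\C\setminus\overline\Gamma$, and there
\begin{equation}\label{eq:rep}
X(s)=p+\sqrt{pq}\,s+\tfrac16(q-p)s^2-s^3\int_\Gamma\frac{\omega(t)\,dt}{t^3(t-s)} .
\end{equation}
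The function $\omega$ is continuous and positive on $\Gamma$, $\omega(t)\asymp t^2$ as $|t|\to\infty$, and
\begin{equation}\label{eq:omega}
\omega(-A-\tau)\sim\frac{A\tau}{\log^2\tau},\qquad
\omega(B+\tau)\sim\frac{B\tau}{\log^2\tau},\qquad \tau\downarrow0 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a branch of $D$.}
On $\Sigma=\C\setminus[0,\infty)$ define $D$ by \eqref{eq:D} with $0<\arg\mu<2\pi$ and $|\arg(1-\mu)|<\pi$. Put $\theta=D'$. Then
\[
\im\theta=\arg\mu-\arg(1-\mu)>0\quad\text{on }\Sigma .
\]
Integrating along segments, we see that $D$ is injective on every convex subset of $\Sigma$. With $c=\log(q/p)+i\pi$ we have
\begin{equation}\label{eq:inf}
\theta=c+O(1/|\mu|),\qquad D=c\mu+O(\log|\mu|),\qquad\mu\to\infty .
\end{equation}
The function $D$ extends continuously to the two edges of the slit. On the upper edge $\im D=\pi\max(\mu-1,0)$. On the lower edge $\im D=\pi\min(2\mu,\mu+1)$. So $\im D\ge0$ on both.

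\emph{Step 2: its inverse.}
Let $U=\{\mu\in\Sigma:\im D<0\}$. This set contains the points just above $(0,p)$, since $D'<0$ on that interval. By Step 1, $D$ is a proper map without critical points from $U$ to the lower half-plane, so it is a covering. By \eqref{eq:inf}, for large $R$ all preimages of $-iR$ lie within $O(\log R)$ of $-iR/c$, whose real part is $-\pi R/|c|^2$. They therefore lie in the left half-plane, where $D$ is injective. Thus the covering has one sheet. Let $g$ be its inverse. By \eqref{eq:inf}, $g(y)=O(1+|y|)$.

\emph{Step 3: boundary values.}
The cluster set of $g$ at a real point $y$, taken in $\Sigma$ with its edges, is nonempty and connected. It lies in the countable set $\{D=y\}$, so it is a single point. Hence $g$ is continuous on the closed lower half-plane. For $0\le y\le A^2/2$, $g(y)$ is the root of $D=y$ in $[0,p]$, because $U$ contains the points just above $(0,p)$.

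No point of $(p,1]$ on the upper edge is a limit of points of $U$. Indeed, for $p<p'<1$ we have $\im D(p'+i\varepsilon)>0$ for small $\varepsilon>0$, and $\im D$ increases with $\re\mu$. So for real $y\notin[0,A^2/2]$ we have $g(y)\in\Sigma$, and $g'(y)=1/\theta(g(y))$ has negative imaginary part. Consequently
\begin{equation}\label{eq:signs}
\im g(y)>0\quad(y<0),\qquad \im g(y)<0\quad(y>A^2/2).
\end{equation}

\emph{Step 4: the continuation.}
Let $\tilde g$ be the function $g$ with $p$ and $q$ interchanged. Define $X(s)=g(s^2/2)$ in the closed second quadrant and $X(s)=1-\overline{\tilde g(\bar s^2/2)}$ in the closed first quadrant. On the positive imaginary axis both values lie in the upper half-plane, by \eqref{eq:signs}, and both solve $D(\mu)=s^2/2$. They agree, since $D$ is injective there.

Thus $X$ is analytic in the upper half-plane, continuous on its closure, and equal to the original $X$ on $[-A,B]$. Also $X(s)=O(|s|^2)$ at infinity. We extend it by reflection. By \eqref{eq:signs},
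\[
\omega(t)=-\pi^{-1}\im X(t+i0)
\]
is positive on $\Gamma$. Subtract from $X$ its Taylor polynomial of degree $2$ and divide by $s^3$. The result is $O(1/|s|)$, and Cauchy's formula gives \eqref{eq:rep}.

\emph{Step 5: the size of $\omega$.}
As $y\to+\infty$ we have $\im g'(y)\to-\pi/|c|^2$, which gives $\omega(t)\asymp t^2$. Now let $u=y-A^2/2\downarrow0$ and $\mu=g(y)$. Then $\mu\to0$ and $\mu(\log\mu+O(1))=u>0$. Hence $\log|\mu|\sim\log u$ and $\arg\mu\to\pi$. It follows that
\[
\im g'(y)=-\frac{\im\theta}{|\theta|^2}\sim-\frac{\pi}{\log^2u},\qquad \im g(y)\sim-\frac{\pi u}{\log^2u}.
\]
For $t=-A-\tau$ we have $u\sim A\tau$. This gives the first part of \eqref{eq:omega}, and the second follows by symmetry.
\end{proof}

\subsection{The expansion in powers of $\eta$}

Write $X(s)=\sum X_ks^k$. The binomial inversion series of \cite{GST} is this series at $s=-\eta$.

\begin{corollary}\label{cor:radius}
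As $k\to\infty$,
\begin{equation}\label{eq:late}
X_k=\frac{(-1)^kA^{2-k}(1+o(1))-B^{2-k}(1+o(1))}{k^2\log^2k}.
\end{equation}
The radius of convergence is $\min(A,B)=\sqrt{-2\log\max(p,q)}$.
\end{corollary}

\begin{proof}
By \eqref{eq:rep}, $X_k=-\int_\Gamma\omega(t)t^{-k-1}dt$ for $k\ge3$. Laplace's method at the two endpoints, with \eqref{eq:omega}, gives \eqref{eq:late}. For odd $k$ the two terms have the same sign, and the radius follows.
\end{proof}

\begin{remark}
For $p\ne\frac12$ the series therefore diverges on part of the range in which \eqref{eq:ent} is solvable. For $p=\frac12$ it converges on the whole range, but the partial sum of degree $d$ has maximal error of order $1/(d\log^2d)$. A fixed tolerance in $nX$ then requires of the order of $n/\log^2n$ terms.
\end{remark}

\section{Inverting the binomial distribution function using a closed formula}\label{sec:closed}

A function $F$ on an open interval is \emph{Pfaffian of complexity at most $K$} if there are real analytic functions $t_1,\dots,t_K$ on that interval, and real polynomials $G,G_1,\dots,G_K$ of degree at most $K$, such that
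\begin{equation}\label{eq:chain}
t_i'=G_i(z,t_1,\dots,t_i),\qquad F=G(z,t_1,\dots,t_K).
\end{equation}
The coefficients are unrestricted. A \emph{closed formula of complexity at most $K$} is a function on an interval whose interior can be cut, at $K$ or fewer points, into pieces on each of which the function is Pfaffian of complexity at most $K$.

We use Khovanskii's theorem \cite{Kh,GV} in the following form: \emph{a Pfaffian function of complexity at most $K$ on an open interval either vanishes identically or has at most $Z(K)$ zeros, where $Z(K)$ depends only on $K$.}

The definition covers every real program with input $z$ that is defined on the whole interval and has a bounded number of steps of the following kinds: arithmetic operations, comparisons, real powers, $\exp$, $\log$, $\arctan$, $\erfc$, and the real branches of $W$. Arbitrary real constants are allowed. Each step lengthens the chain \eqref{eq:chain} by a bounded amount and, by Khovanskii's theorem, creates a bounded number of new pieces. For example, $W(u)$ is reached through $1/u$ and $v=1/(1+W(u))$, since
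\[
v'=-v^2(1-v)u'/u,\qquad W(u)'=(1-v)u'/u .
\]
In particular, the definition covers the algorithm of \cite{GST} with any fixed number of series terms or Newton steps. A final rounding changes the error by at most $1$.

\begin{theorem}\label{thm:closed}
Let $I\subset(-A,B)$ be a compact interval and let $K\ge1$. There is an $N=N(p,I,K)$ with the following property. For every $n$, every interval $J\subset I$ of length $h\in(0,\frac12]$, and every closed formula $F$ of complexity at most $K$ on $\sqrt n\,J$,
\begin{equation}
\sup_{z\in\sqrt n\,J}|F(z)-x_n(z)|\ge nh^N-1 .
\end{equation}
\end{theorem}

For fixed $J$ the error is thus of order at least $n$, which is the order attained by the formula $F=0$. This happens with $\xi$ bounded away from $0$ and $1$, where the asymptotic estimates of \cite{GST} are uniform.

\begin{corollary}\label{cor:range}
Let $\Lambda_n\ge1$. The following statements are equivalent.
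\begin{enumerate}
\item[(a)] There are closed formulas $F_n$ of bounded complexity such that $|F_n(z)-x_n(z)|$ is bounded uniformly in $n$ and in $e^{-\Lambda_n}\le\Phi(z)\le1-e^{-\Lambda_n}$.
\item[(b)] $\limsup_{n\to\infty}\log\Lambda_n/\log n<1$.
\end{enumerate}
If (b) fails, every sequence of closed formulas of bounded complexity has error at least $n^{1-o(1)}$ on this range, along a subsequence.
\end{corollary}

\begin{proof}
Suppose $\Lambda_n\le n^{1-\delta}$ for large $n$. Then $|z|\le\sqrt{2\Lambda_n}$, so $s=z/\sqrt n=O(n^{-\delta/2})$. A Taylor polynomial of $X$ of degree at least $2/\delta$ has error $O(1/n)$, and Lemma~\ref{lem:ZS} gives (a).

If (b) fails, then $\Lambda_n\ge n^{1-o(1)}$ along a subsequence. For large $\Lambda_n$ the range of $z$ contains $[0,\sqrt{\Lambda_n}]$. Apply Theorem~\ref{thm:closed} with $I=[0,B/2]$ and $J=[0,h]$, where $h=\min(\sqrt{\Lambda_n/n},B/2,1/2)=n^{-o(1)}$.
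\end{proof}

\subsection{Proof of the lower bound}

The function $F(\sqrt n\,s)/n$ is Pfaffian of complexity at most $K$ on a piece of $J$ of length at least $h/(K+1)\ge h^{K+1}$. By Lemma~\ref{lem:ZS}, Theorem~\ref{thm:closed} therefore follows from the next statement.

\begin{proposition}\label{prop:core}
For $I$ and $K$ as above there is an $N$ such that $\sup_J|F-X|\ge h^N$ whenever $J\subset I$ is an open interval of length $h\in(0,\frac12]$ and $F$ is Pfaffian of complexity at most $K$ on $J$.
\end{proposition}

With a view to \S\ref{sec:nb} we write
\begin{equation}\label{eq:V}
V(\mu)=\mu(1+\sigma\mu),
\end{equation}
where at present $\sigma=-1$. The proof uses three facts: $D(X(s))=s^2/2$; $D''=1/V$; and $D$ and $D'$ are polynomials in $\mu$, $\log\mu$ and $\log(1+\sigma\mu)$.

\begin{proof}
Suppose the proposition is false. Then for each $j$ there are an interval $J_j\subset I$ of length $h_j\le\frac12$ and a Pfaffian function $F_j$ of complexity at most $K$ with $|F_j-X|\le h_j^j$ on $J_j$. We shall construct differential fields that contradict Lemma~\ref{lem:alg} of the Appendix.

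\emph{Step 1: a common chain.}
After discarding finitely many $j$, we may assume that all $F_j$ take their values in a fixed compact interval on which $\mu$ and $1+\sigma\mu$ are positive. Append $1/F_j$, $1/(1+\sigma F_j)$, $\log F_j$ and $\log(1+\sigma F_j)$ to the chain of $F_j$. The new chain has length $m=K+4$ and bounded degree. The functions
\[
\theta_j=D'(F_j),\qquad E_j=D(F_j)-s^2/2
\]
are polynomials of bounded degree in $s$ and this chain. The $\theta_j$ are uniformly bounded, $E_j=O(h_j^j)$, and
\begin{equation}\label{eq:ode}
\theta_jF_j'=s+E_j',\qquad V(F_j)\,\theta_j'=F_j' .
\end{equation}

Let $c_j$ be the vector of all coefficients in the chain equations and in the polynomials that express $F_j$, $\theta_j$ and $E_j$. Padding with zeros, we take its length to be independent of $j$. Replace $c_j$ by a vector $c$ of indeterminates. This gives a countable ring $\mathcal A=\Q[c,s,t_1,\dots,t_m]$ with a derivation such that $c'=0$, $s'=1$ and $t_i'\in\Q[c,s,t_1,\dots,t_i]$. It also gives elements $F,\theta,E\in\mathcal A$. Each $a\in\mathcal A$ specializes to a Pfaffian function $a_j$ on $J_j$, of complexity bounded in $j$, and $(a')_j=(a_j)'$.

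\emph{Step 2: a point at which all derivatives are controlled.}
Put $w(x)=|x|^{1/2}+x^2$, so that $\int_\R dx/w(x)\le6$. Enumerate the pairs $(a,b)\in\mathcal A^2$ by $l=1,2,\dots$. Consider the $l$th pair and a $j$ for which neither $a_j$ nor $b_j$ vanishes identically. Apply Khovanskii's theorem to $b_j$ and to $a_j'b_j-a_jb_j'$. It shows that $J_j$ can be cut into at most $Z_l$ intervals on each of which $f=a_j/b_j$ is analytic and monotone, where $Z_l$ does not depend on $j$. Hence
\[
\int_{J_j}\frac{|f'|}{w(f)}\,ds\le6Z_l .
\]
With $C_l=6\cdot2^{l+1}Z_l$, the inequality
\begin{equation}\label{eq:good}
|f'|\le C_l\,w(f)/h_j
\end{equation}
fails only on a set of measure at most $2^{-l-1}h_j$. These measures add up to at most $h_j/2$. We can therefore choose $s_j\in J_j$ at which \eqref{eq:good} holds for all such pairs, and which is not a zero of any $a_j\not\equiv0$.

\emph{Step 3: a differential field.}
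Fix a nonprincipal ultrafilter on the indices $j$. Let $\R^*$ be the ordered field of real sequences modulo this ultrafilter, and let $h\in\R^*$ be the class of $(h_j)$. Map $\mathcal A$ to $\R^*$ by $a\mapsto(a_j(s_j))$. If $a_j(s_j)=0$, then $a_j\equiv0$ and so $a_j'(s_j)=0$. The kernel is thus closed under differentiation, and the derivation passes to the subfield $\mathcal K\subset\R^*$ generated by the image. We keep the same letters for the images. The subfields
\[
\mathcal K_0=\Q(c),\qquad\mathcal K_1=\mathcal K_0(s),\qquad\mathcal K_{i+1}=\mathcal K_i(t_i)\quad(1\le i\le m)
\]
are closed under the derivation, and $\mathcal K_{m+1}=\mathcal K$. By \eqref{eq:good}, for each $f\in\mathcal K$ there is a real number $C_f$ with
\begin{equation}\label{eq:small}
|f'|\le C_f\,(|f|^{1/2}+f^2)/h .
\end{equation}

\emph{Step 4: reduction.}
Define
\begin{align*}
\mathcal O&=\{f\in\mathcal K:|f|\le h^{-N}\text{ for some }N\in\mathbb N\},\\
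\mathfrak m&=\{f\in\mathcal K:|f|\le h^N\text{ for all }N\in\mathbb N\}.
\end{align*}
Since $h\le\frac12$, $\mathcal O$ is a ring containing $\Q$ and $\mathfrak m$ is a proper ideal of it. Every element of $\mathcal O\setminus\mathfrak m$ is invertible in $\mathcal O$. By \eqref{eq:small}, both $\mathcal O$ and $\mathfrak m$ are closed under the derivation. Hence the images $k_i$ of $\mathcal O\cap\mathcal K_i$ in $\mathcal O/\mathfrak m$ form an increasing sequence of differential fields of characteristic zero, and $k_0$ consists of constants.

Any two elements of $\mathcal O\cap\mathcal K_{i+1}$ satisfy a nontrivial polynomial relation over $\mathcal K_i$. Divide this relation by its coefficient of largest absolute value and reduce it modulo $\mathfrak m$. The result is a nontrivial relation over $k_i$. So $k_{i+1}$ has transcendence degree at most $1$ over $k_i$.

Finally, $s,F,\theta\in\mathcal O$ and $E\in\mathfrak m$, whence $E'\in\mathfrak m$. With bars denoting residues, \eqref{eq:ode} gives
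\[
\bar\theta\bar F'=\bar s,\qquad V(\bar F)\bar\theta'=\bar F' .
\]
Here $\bar s\ne0$, because $\bar s'=1$. Divide the derivation by $\bar s$. The new derivation vanishes on $k_0$ and preserves every $k_i$, and for it $\bar\theta\bar F'=1$ and $V(\bar F)\bar\theta'=\bar F'$. This contradicts Lemma~\ref{lem:alg}.
\end{proof}

\begin{remark}\label{rem:poisson}
The theorem has no analogue for the Poisson distribution with mean $\lambda$. Let $n\to\infty$ with $np=\lambda$ in \eqref{eq:ZS} and repeat the proof of Lemma~\ref{lem:ZS}. For $z>-\sqrt{2\lambda}$ the Poisson quantile is then within $1$ of
\[
\lambda\exp\Bigl(1+W\Bigl(\frac{z^2-2\lambda}{2e\lambda}\Bigr)\Bigr),
\]
with the branch $W_0$ for $z\ge0$ and $W_{-1}$ for $z<0$. For smaller $z$ the quantile is $0$. In this case $V(\mu)=\mu$, whereas Lemma~\ref{lem:alg} needs two distinct zeros of $V$.
\end{remark}

\begin{remark}
Some restriction on the operations is necessary. With $\sin$ on unbounded arguments and $\arcsin$, one formula of fixed length approximates every continuous function on a compact interval \cite{Ya1}. Theorem~\ref{thm:closed} also does not cover programs that round intermediate results, or that call the inverse error function again after $z$ has been computed.
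\end{remark}

\begin{remark}
For $s\in I$, Newton's method for $S(\mu)=s$ converges quadratically and uniformly when it is started from a sufficiently accurate fixed polynomial. So $O(\log\log n)$ steps give $x_n(z)$ within $2$. Theorem~\ref{thm:closed} shows that the length of any program of the above kind with this accuracy tends to infinity. Its proof gives no explicit $N$, and hence no rate of growth.
\end{remark}

\section{Inverting the binomial distribution function using polynomials and rational functions}\label{sec:degree}

For polynomials and rational functions the growth can be determined. The degree of a rational function is the larger of the degrees of its numerator and denominator.

\begin{theorem}\label{thm:degree}
Fix $T\ge2$. Let $d_n^{\rm pol}$ and $d_n^{\rm rat}$ be the least degrees of a real polynomial and of a real rational function $R$ such that $|R(z)-x_n(z)|\le T$ for $-A\sqrt n\le z\le B\sqrt n$. As $n\to\infty$,
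\begin{equation}
d_n^{\rm pol}\asymp\frac{\sqrt n}{\log n},\qquad
d_n^{\rm rat}=\frac{\log^2n}{2\pi^2}+O(\log n\,\log\log n).
\end{equation}
\end{theorem}

Let $E_d^{\rm pol}$ and $E_d^{\rm rat}$ be the errors of best uniform approximation of $X$ on $[-A,B]$ with degree at most $d$. By Lemma~\ref{lem:ZS}, degree $d$ suffices if $E_d<1/n$, and it does not suffice if $E_d>(T+1)/n$. The theorem therefore follows from
\begin{equation}\label{eq:rates}
E_d^{\rm pol}\asymp\frac1{d^2\log^2d},\qquad
\log E_d^{\rm rat}=-\pi\sqrt{2d}+O(\log d).
\end{equation}

Root-exponential rates go back to Newman \cite{Ne}. For sharp results on powers see Stahl \cite{St}, and for Cauchy transforms of positive measures see Andersson \cite{An} and Pekarskii \cite{Pe}. Our upper bound uses the multipoint Pad\'e approximants of Gonchar and L\'opez \cite{GL}, with an estimate of the type given in \cite{BBL}. Our function has two singular endpoints and logarithmic factors, so we give full proofs.

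\subsection{Polynomials}

Map $[-A,B]$ affinely and increasingly onto $[-1,1]$. Let $\omega_\pm(v)$ be the values of $\omega$ at the points sent to $\pm\cosh v$, $v>0$. Recall that
\[
\frac{\sinh v}{\cosh v-x}=1+2\sum_{k\ge1}e^{-kv}T_k(x),\qquad-1\le x\le1 ,
\]
where the $T_k$ are the Chebyshev polynomials. The kernel $s^3/(t^3(t-s))$ differs from $1/(t-s)$ by a quadratic in $s$. By \eqref{eq:rep}, the Chebyshev coefficients of $X$ are therefore
\[
c_k=-2\int_0^\infty\bigl(\omega_+(v)-(-1)^k\omega_-(v)\bigr)e^{-kv}\,dv,\qquad k\ge3 .
\]
Here $\omega_\pm>0$, $\omega_\pm(v)\asymp v^2/\log^2v$ near $0$, and $\omega_\pm(v)=O(e^{2v})$. Thus $c_k=O(k^{-3}\log^{-2}k)$, and $-c_k\asymp k^{-3}\log^{-2}k$ for odd $k\ge3$. Truncating the Chebyshev series gives the upper bound in \eqref{eq:rates}.

For the lower bound, let $\mathcal V_d$ be the mean of the partial sums of degrees $d,\dots,2d-1$. This de la Vall\'ee Poussin operator has norm at most $3$ and reproduces polynomials of degree $d$. Hence $\|X-\mathcal V_dX\|\le4E_d^{\rm pol}$. Now $X-\mathcal V_dX=\sum_{k>d}\lambda_kc_kT_k$, where $0\le\lambda_k\le1$ and $\lambda_k=1$ for $k\ge2d$. Taking half the difference of the values at $\pm1$, we obtain
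\[
4E_d^{\rm pol}\ge\sum_{k\ge2d,\ k\ {\rm odd}}|c_k|\asymp\frac1{d^2\log^2d}.
\]

\subsection{A change of variable and a set of nodes}

Let $M(s)=(1+s^2)(s+A)(s-B)$, which is positive on $\Gamma$. For $s\in(-A,B)$ and $t\in\Gamma$ put
\[
y=e^u=\frac{s+A}{B-s},\qquad\tau=\frac{t+A}{t-B},\qquad\varphi(\tau)=\frac{\omega(t)}{M(t)} .
\]
By Theorem~\ref{thm:rep}, $\varphi$ is positive and continuous on $(0,\infty)\setminus\{1\}$, and
\begin{equation}\label{eq:phi}
\varphi(\tau)\asymp(\tau-1)^2\quad(\tau\to1),\qquad\varphi(\tau)\asymp\log^{-2}\tau\quad(\tau\to0,\infty).
\end{equation}
In particular $\varphi(\tau)/\tau$ is integrable, so the function
\begin{equation}\label{eq:f}
f(y)=\int_0^\infty\frac{\varphi(\tau)\,d\tau}{y+\tau}
=\int_\Gamma\frac{(B-s)\,\omega(t)\,dt}{M(t)(t-B)(t-s)}
\end{equation}
is bounded for $y>0$. The kernels
\[
\frac{M(s)(B-s)}{M(t)(t-B)(t-s)}\qquad\text{and}\qquad-\frac{s^3}{t^3(t-s)}
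\]
differ by a polynomial in $s$ of degree at most $4$. From \eqref{eq:rep} and \eqref{eq:f} we get
\begin{equation}\label{eq:Xf}
X(s)=\Pi(s)+M(s)f(y),\qquad |M(s)|\asymp e^{-|u|},
\end{equation}
where $\Pi$ is a polynomial of degree at most $4$.

For a large even number $N$, put $L=\pi\sqrt N$ and $\lambda(v)=\pi^{-2}(L-|v|)_+$. The integral of $\lambda$ is $N$. Define nodes $y_j=e^{u_j}$, $1\le j\le N$, by $\int_{-\infty}^{u_j}\lambda(v)\,dv=j-\frac12$. Consecutive $u_j$ are at least $\pi^2/L$ apart. Every point of $[-L,L]$ is within $\pi$ of some $u_j$, since a subinterval of length $\pi$ has $\lambda$-mass at least $\frac12$. Put
\begin{gather*}
\Omega(y)=\prod_j(y-y_j),\qquad
b(u)=\prod_j\frac{\sqrt y-\sqrt{y_j}}{\sqrt y+\sqrt{y_j}}=\prod_j\tanh\frac{u-u_j}4,\\
\beta_i=\prod_{j\ne i}\Bigl|\tanh\frac{u_i-u_j}4\Bigr| .
\end{gather*}
Since $N$ is even, $\Omega(-\tau)>0$ for $\tau>0$, and $b(u)>0$ for $|u|>L$. It follows that $1+b(u)\ge1-\tanh(\pi/4)$ for all real $u$.

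Below, $C$ denotes constants independent of $N$. We claim that
\begin{equation}\label{eq:nodes}
|b(u)|\le L^Ce^{-(L-|u|)_+},\qquad\beta_i\ge L^{-C}e^{-(L-|u_i|)} .
\end{equation}
To see this, let $\psi(v)=\log\coth(|v|/4)$, whose integral over $\R$ is $\pi^2$. Let $\psi_*=\min(\psi,\psi(\pi^2/L))$. The total variation of $\psi_*$ is $O(\log L)$, and the counting function of the nodes differs from the primitive of $\lambda$ by at most $\frac12$. Moreover $\int(\psi-\psi_*)=O(L^{-1}\log L)$, $\lambda\le L$, $\lambda$ has Lipschitz constant $\pi^{-2}$, and $|v|\psi(v)$ is integrable. Hence, uniformly in $u$,
\[
\sum_j\psi_*(u-u_j)=\int\psi(u-v)\lambda(v)\,dv+O(\log L)=(L-|u|)_++O(\log L).
\]
Both parts of \eqref{eq:nodes} follow, because $\psi\ge\psi_*$ and $\psi(u_i-u_j)=\psi_*(u_i-u_j)$ for $j\ne i$.

\subsection{Rational functions: the upper bound}

Take $N=2m$. The positive weight $\varphi(\tau)/\Omega(-\tau)$ has finite moments up to order $2m-1$. Let $Q(-\tau)$ be its orthogonal polynomial of degree $m$. The zeros of $Q$ are negative. For $y>0$ define
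\[
e(y)=\frac{\Omega(y)}{Q(y)}\int_0^\infty\frac{Q(-\tau)\varphi(\tau)\,d\tau}{\Omega(-\tau)(y+\tau)}
=\Omega(y)\int_0^\infty\frac{Q(-\tau)^2}{Q(y)^2}\,\frac{\varphi(\tau)\,d\tau}{\Omega(-\tau)(y+\tau)} .
\]
The two forms agree by orthogonality. The first shows that $Q\,(f-e)$ is a polynomial. The second shows that $f-e$ is bounded as $y\to\infty$. So $f-e$ is rational of degree at most $m$.

Fix $y$, and let $Q_1$ be a real polynomial of degree at most $m$ with $Q_1(y)\ne0$. The polynomial $Q_1(-\tau)/Q_1(y)-Q(-\tau)/Q(y)$ is divisible by $y+\tau$. By orthogonality, the last integral does not decrease when $Q$ is replaced by $Q_1$. We choose
\[
Q_1(y)=\tfrac12\prod_j(\sqrt{y_j}+\sqrt y)+\tfrac12\prod_j(\sqrt{y_j}-\sqrt y).
\]
Then $Q_1(-\tau)^2\le\Omega(-\tau)$ and $|\Omega(y)|/Q_1(y)^2=4|b|/(1+b)^2$. Hence
\[
|e(y)|\le\frac{4|b(u)|}{(1+b(u))^2}\,f(y)\le C|b(u)| .
\]
The rational function $\Pi+M(f-e)$ of $s$ has degree at most $m+4$. By \eqref{eq:Xf} and \eqref{eq:nodes}, it gives $E_{m+4}^{\rm rat}\le L^Ce^{-L}$, where $L=\pi\sqrt{2m}$.

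\subsection{Rational functions: the lower bound}

Let $R$ have degree at most $d$, and suppose $|X-R|\le E$ on $[-A,B]$. As a function of $y$, $(R-\Pi)/M$ is a quotient $Q_0/Q$ of coprime real polynomials of degree at most $m=d+4$. By \eqref{eq:Xf},
\[
|f-Q_0/Q|\le CEe^{|u|}.
\]
Take $N=2m+2$ and put $\gamma_i=Q(y_i)^2/\Omega'(y_i)$. By partial fractions,
\[
G(\tau):=\frac{Q(-\tau)^2}{\Omega(-\tau)}=-\sum_i\frac{\gamma_i}{y_i+\tau}.
\]
Also $\sum_i\gamma_iQ_0(y_i)/Q(y_i)=0$, since this is a divided difference of order $N-1$ of $Q_0Q$, whose degree is at most $N-2$. Therefore
\begin{equation}\label{eq:dual}
0<\mathcal J:=\int_0^\infty G\varphi\,d\tau=-\sum_i\gamma_if(y_i)\le CE\sum_i|\gamma_i|e^{|u_i|}.
\end{equation}

It remains to bound $|\gamma_i|$ in terms of $\mathcal J$. The function
\[
H(\zeta)=Q(\zeta^2)^2\prod_j(\zeta+\sqrt{y_j})^{-2}
\]
is bounded and analytic for $\re\zeta\ge0$. On the imaginary axis $|H(\zeta)|=G(|\zeta|^2)$, and $H(\sqrt{y_i})=|\gamma_i|\beta_i/(4y_i)$. In the variable $\tau=|\zeta|^2$, the Poisson kernel for the point $\sqrt{y_i}$ is the probability density
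\[
k_i(\tau)=\frac{\sqrt{y_i}}{\pi\sqrt\tau\,(\tau+y_i)} .
\]
Subharmonicity and Jensen's inequality give
\[
\log H(\sqrt{y_i})\le\int k_i\log G\le\log\mathcal J+\int k_i\log k_i-\int k_i\log\varphi .
\]
By scaling, $\int k_i\log k_i=-\log y_i+{\rm const}$. With $\tau=e^v$ we have $k_i\,d\tau=dv/(2\pi\cosh\frac12(v-u_i))$, and \eqref{eq:phi} gives
\[
-\log\varphi\le2\log(2+|v|)+2\log^+(1/|v|)+C .
\]
Since $|u_i|\le L$, it follows that $-\int k_i\log\varphi\le2\log L+C$. Hence $|\gamma_i|\le CL^2\mathcal J/\beta_i$.

Insert this in \eqref{eq:dual} and use \eqref{eq:nodes}. We obtain $E\ge L^{-C}e^{-L}$, where $L=\pi\sqrt{2d+10}$. This completes the proof of \eqref{eq:rates} and of Theorem~\ref{thm:degree}.\qed

\section{Results for the negative binomial distribution function}\label{sec:nb}

Put $\gamma=-\log q$ and $\ell=-\log p=B^2/2$. For $\mu>0$ we now define
\begin{equation}\label{eq:DNB}
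\theta(\mu)=\gamma+\log\frac\mu{1+\mu},\qquad D^{NB}(\mu)=\mu\,\theta(\mu)-\log(1+\mu)+\ell ,
\end{equation}
and we set $D^{NB}(0)=\ell$. The derivative of $D^{NB}$ is $\theta$, and both functions vanish at $\mu_0=q/p$. Let $S^{NB}(\mu)=\sign(\mu-\mu_0)\sqrt{2D^{NB}(\mu)}$, and let $Y:[-B,\infty)\to[0,\infty)$ be its inverse. The equation used in \cite{GST} for this distribution has the solution
\begin{equation}\label{eq:xiNB}
\xi=\frac1{1+Y(\rho)},
\end{equation}
and it is first solved with $\rho=z/\sqrt r$.

\subsection{Closed formulas}

\begin{theorem}\label{thm:nbclosed}
Let $I\subset(-B,\infty)$ be a compact interval and let $K\ge1$. There are constants $N$, $C$ and $r_0$ such that
\[
\sup_{z\in\sqrt r\,J}|F(z)-x_r^{NB}(z)|\ge rh^N-C
\]
for every integer $r\ge r_0$, every interval $J\subset I$ of length $h\in(0,\frac12]$, and every closed formula $F$ of complexity at most $K$ on $\sqrt r\,J$. Corollary~\ref{cor:range} holds for $x_r^{NB}$, with $r$ in place of $n$.
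\end{theorem}

\begin{proof}
We have $P^{NB}(r,p,k)=1-P(r+k,p,r-1)$, and
\[
-\sqrt{a+b}\;S\Bigl(\frac a{a+b}\Bigr)=\sqrt a\;S^{NB}(b/a),\qquad a>0,\ b\ge0 .
\]
For $r\ge2$, \eqref{eq:ZS} therefore becomes
\[
\Phi\Bigl(\sqrt r\,S^{NB}\Bigl(\frac kr\Bigr)\Bigr)\le P^{NB}(r,p,k)\le
\Phi\Bigl(\sqrt{r-1}\,S^{NB}\Bigl(\frac{k+1}{r-1}\Bigr)\Bigr).
\]
For $z/\sqrt r\in I$ and large $r$, the argument of Lemma~\ref{lem:ZS} gives
\[
(r-1)Y\bigl(z/\sqrt{r-1}\bigr)-1\le x_r^{NB}(z)\le rY\bigl(z/\sqrt r\bigr)+1 .
\]
Since $Y$ is analytic near $I$, this yields $x_r^{NB}(z)=rY(z/\sqrt r)+O(1)$ uniformly. The three facts listed after \eqref{eq:V} hold for $D^{NB}$ and $Y$ with $\sigma=1$. So Proposition~\ref{prop:core} holds for $Y$ with the same proof, and the deductions in \S\ref{sec:closed} are unchanged.
\end{proof}

\subsection{The expansion in powers of $\rho$}

For this distribution a complex singularity determines the radius once $p<e^{-2\pi}$. The value $2\sqrt\pi$ is familiar from the incomplete gamma function \cite{Te}, which corresponds to the limit $p\downarrow0$.

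\begin{theorem}\label{thm:nbradius}
The series of \eqref{eq:xiNB} in powers of $\rho$ has radius of convergence $\min(\sqrt{-2\log p},\,2\sqrt\pi)$.
\end{theorem}

\begin{proof}
In this proof we write $D$ for $D^{NB}$ and put $\Delta=\min(\ell,2\pi)$. With the principal logarithm, $\theta$ is analytic on $\C\setminus[-1,0]$, and $\mu_0$ is its only zero. Let $\mathcal S$ be the part of the Riemann surface of $\log(1+\mu)$ over this domain on which $|\arg(1+\mu)|<2\pi$. Then $D$ is analytic on $\mathcal S$, and its only critical point is $\mu_0$.

\emph{Convergence.}
We show that every limit value of $|D|$ at the boundary of $\mathcal S$ is at least $\Delta$. If $\mu\to\infty$, then $D\to\infty$. If $\mu$ tends to a positive number with $\arg(1+\mu)\to\pm2\pi$, then $\im D\to\mp2\pi$. In the remaining case $\mu\to-t$ with $0\le t\le1$, and the limit values satisfy
\begin{equation}\label{eq:cut}
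\re D=\ell-t\log(t/q)-(1-t)\log(1-t),\qquad\im D\in\pm\pi t+2\pi\mathbb Z .
\end{equation}
Hence $|\im D|\ge\pi t$ and
\[
|D|^2\ge\ell^2-2\ell t\log(t/q)+\pi^2t^2 .
\]
It suffices to check that $\ell\log(t/q)\le2t$ for $q<t\le1$. If $p\ge\frac12$, this follows from $\ell\le2q$ and $\log(t/q)\le t/q$. If $p<\frac12$, then $\ell\log(t/q)\le\ell\gamma\le2p\ell\le2/e<2t$.

So $D$ maps $\{\mu\in\mathcal S:|D|<\Delta\}$ properly onto the disc of radius $\Delta$, and it is an unbranched covering over the punctured disc. Near $0$ the map $\rho\mapsto\rho^2/2$ has the single-valued lift $Y$. This lift therefore extends to $|\rho|<\sqrt{2\Delta}$. It omits the value $-1$, so $\xi$ is analytic in this disc.

\emph{Sharpness for $\ell\le2\pi$.}
As $\rho\downarrow-B$ we have $Y\to0$ and $Y'=\rho/\theta(Y)\asymp1/|\log Y|$. If $\xi$, and hence $Y$, were analytic at $-B$, this would give $Y'\asymp1/|\log(\rho+B)|$. No analytic function behaves in this way.

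\emph{Sharpness for $\ell>2\pi$.}
The function $\re D$ is single-valued and continuous on $\C$, and harmonic off $[-1,0]$. On $[-1,0]$ it is at least $\ell-\gamma>0$, by \eqref{eq:cut}. Its zero set is a smooth curve except at $\mu_0$, where four arcs meet. Each arc, when followed, either returns to $\mu_0$ or tends to infinity.

On a large circle $\re D=\gamma\re\mu-\log|\mu|+O(1)$, and its angular derivative is $-\gamma\im\mu+O(1)$. So $\re D$ has exactly two zeros on that circle, and some arc returns to $\mu_0$. By the maximum principle, the resulting loop surrounds $[-1,0]$. Along the loop $\im D$ is strictly monotone, and by \eqref{eq:DNB} it runs from $0$ to $\pm2\pi$. The loop is thus the image under $Y$ of a radius of the circle $|\rho|=2\sqrt\pi$. At the end of this radius $Y\to\mu_0$ and $Y'=\rho/\theta(Y)\to\infty$. Hence $\xi$ is singular there.
\end{proof}

\section{Numerical examples}\label{sec:ex}

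The radii of convergence matter at ordinary levels when the variance is moderate. Take $n=100$ and $p=0.01$. Then $A\doteq0.1418$ and $B\doteq3.035$. For $\alpha=0.95$ the first value of $\eta$ in the algorithm of \cite{GST} is $-z/\sqrt{101}\doteq-0.1637$. Equation \eqref{eq:ent} has a solution, but by Corollary~\ref{cor:radius} the series for it diverges. A few terms may still give a usable value, but the partial sums do not converge. In contrast, the example $n=50$, $p=0.4$, $\alpha=0.51$ of \cite{GST} has $|\eta|\doteq0.0035$, far inside the radius $1.011$.

For the negative binomial distribution, take $r=100$ and $\alpha=0.85$, one of the cases tested in \cite{GST}. Then $\rho\doteq0.1036$. By Theorem~\ref{thm:nbradius}, the series converges for $p<e^{-\rho^2/2}\doteq0.9946$ and diverges for $p>e^{-\rho^2/2}$.

\section{Appendix. A lemma on differential fields}\label{sec:app}

\begin{lemma}\label{lem:alg}
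Let $k_0\subset k_1\subset\dots\subset k_m$ be differential fields of characteristic zero. Assume that $k_0$ consists of constants and that each $k_i$ has transcendence degree at most $1$ over $k_{i-1}$. Let $V(\mu)=\mu(1+\sigma\mu)$ with $\sigma=\pm1$. Then no $\mu,\theta\in k_m$ satisfy
\begin{equation}\label{eq:sys}
\theta\mu'=1,\qquad V(\mu)\theta'=\mu' .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\mu$ and $\theta$ satisfy \eqref{eq:sys}. Extend the derivation to an algebraic closure of $k_m$, and let $\mathcal C$ be the field of constants of this closure. Let $K_i$ be the algebraic closure, within it, of the compositum $\mathcal Ck_i$. The $K_i$ are differential fields, $K_0=\mathcal C$, and each step has transcendence degree at most $1$.

Since $\mu'\ne0$, the least $i$ with $\mu\in K_i$ is positive. Then $\theta=1/\mu'$ also lies in $K_i$. Put $K=K_{i-1}$. The element $\mu$ is transcendental over $K$, and $K_i$ is algebraic over $K(\mu)$.

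Let $f\mapsto f_\mu$ be the derivation of $K_i$ that vanishes on $K$ and sends $\mu$ to $1$. Let $\partial$ be the derivation that agrees with the given one on $K$ and sends $\mu$ to $0$. A derivation of $K_i$ is determined by its values on $K$ and at $\mu$. Hence these two derivations commute, and
\begin{equation}\label{eq:split}
f'=\partial f+f_\mu/\theta,\qquad f\in K_i .
\end{equation}
Put
\[
u=\theta_\mu-\frac1{V(\mu)},\qquad v=\theta+\mu u=(\mu\theta)_\mu-\frac\mu{V(\mu)} .
\]
By \eqref{eq:sys} and \eqref{eq:split}, $\partial\theta=-u/\theta$. It follows that
\[
\partial u=-(u/\theta)_\mu,\qquad
\partial v=-u/\theta-\mu\,(u/\theta)_\mu=-(v/\theta)_\mu .
\]
By \eqref{eq:split}, $u$ and $v$ then satisfy the same linear equation $f'=-(1/\theta)_\mu\,f$.

In the algebraic function field $K(\mu,\theta)$ over $K$, an exact differential has no nonzero residue. The differential $d\mu/V(\mu)$ has a nonzero residue at each place over $\mu=0$, so $u\ne0$. Thus $\kappa=v/u$ is a constant, and $\kappa\in\mathcal C\subset K$. The identity $v=\kappa u$ reads
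\[
d\bigl((\mu-\kappa)\theta\bigr)=\frac{\mu-\kappa}{\mu(1+\sigma\mu)}\,d\mu .
\]
The residues over $\mu=0$ force $\kappa=0$, and those over $\mu=-\sigma$ force $\kappa=-\sigma$. This is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AD} D. Alfers and H. Dinges. A normal approximation for beta and gamma tail probabilities. \emph{Z. Wahrsch. Verw. Gebiete}, 65:399--420, 1984.

\bibitem{An} J.-E. Andersson. Best rational approximation to Markov functions. \emph{J. Approx. Theory}, 76:219--232, 1994.

\bibitem{Ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.}, 93:252--268, 1971.

\bibitem{BBL} B. Beckermann, J. Bisch, and R. Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. \emph{Numer. Algorithms}, 91:109--144, 2022.

\bibitem{Fr} J. Freitag. Not Pfaffian. arXiv:2109.09230, 2021.

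\bibitem{FJN} J. Freitag, L. Jimenez, and J. Nagloo. Special classes of functions. arXiv:2604.26187, 2026.

\bibitem{GV} A. Gabrielov and N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}, pages 211--250. Kluwer, 2004.

\bibitem{GST} A. Gil, J. Segura, and N. M. Temme. Asymptotic inversion of the binomial and negative binomial cumulative distribution functions. \emph{Electron. Trans. Numer. Anal.}, 52:270--280, 2020. arXiv:2001.03953.

\bibitem{GB} M. Giles and C. Beentjes. Approximation of an inverse of the incomplete beta function. International Congress on Mathematical Software, 2024.

\bibitem{GL} A. A. Gonchar and G. L\'opez Lagomasino. On Markov's theorem for multipoint Pad\'e approximants. \emph{Math. USSR-Sb.}, 34:449--459, 1978.

\bibitem{KJCB} G. A. Kalugin, D. J. Jeffrey, R. M. Corless, and P. B. Borwein. Stieltjes and other integral representations for functions of Lambert $W$. \emph{Integral Transforms Spec. Funct.}, 23:581--593, 2012.

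\bibitem{Kh} A. G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.

\bibitem{Ne} D. J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.

\bibitem{Pe} A. A. Pekarskii. Best uniform rational approximations of Markov functions. \emph{St. Petersburg Math. J.}, 7:277--285, 1996.

\bibitem{Ros} M. Rosenlicht. On the explicit solvability of certain transcendental equations. \emph{Publ. Math. IH\'ES}, 36:15--22, 1969.

\bibitem{Short} M. Short. Improved inequalities for the Poisson and binomial distribution and upper tail quantile functions. \emph{ISRN Probability and Statistics}, 2013.

\bibitem{St} H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. \emph{Acta Math.}, 190:241--306, 2003.

\bibitem{Te} N. M. Temme. The asymptotic expansion of the incomplete gamma functions. \emph{SIAM J. Math. Anal.}, 10:757--766, 1979.

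\bibitem{Ya1} D. Yarotsky. Elementary superexpressive activations. In \emph{International Conference on Machine Learning}, 2021.

\bibitem{Ya2} D. Yarotsky. Structure of universal formulas. In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2311.03910.

\bibitem{ZS} A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. \emph{Theory Probab. Appl.}, 57:539--544, 2013. arXiv:1207.3838.

\end{thebibliography}

\end{document}
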